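# Which Positions Can N-simplicial Attention See?

Claude

*Autonomous unpublished manuscript*

**Abstract:** N-simplicial attention scores $N+1$ tokens at once, and it is made compatible with Rotary Position Embeddings (RoPE) by using sums of determinants as logits. We ask which linear relations between the $N+1$ positions such a head can attend to, and we prove a dichotomy. If the relation is defined by equations whose coefficients cancel in pairs, logits of constant size separate it at every sequence length $n$. Every other relation needs logits of order $n^2$, whatever the width and the frequencies, and this order suffices. Evenly spaced triples are hard, while evenly spaced quadruples are easy. The gap persists, as $\log n$ against $n^{2-\eta}$, when the softmax may make a small constant error. For evenly spaced triples, the number of heads needed with bounded logits is an inverse van der Waerden number, up to constant factors. A variant of RoPE with zero-sum frequencies removes the obstruction.

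## 1 Introduction

Higher-order attention replaces pairs of tokens by triples (Clift et al., 2019; Sanford et al., 2023; Roy et al., 2025) or by simplexes of any order (Dussolle and Liò, 2025). On sequences it needs positional information, and the usual choice is RoPE (Su et al., 2021). The multilinear version of the dot product is not rotation invariant. For this reason Roy et al. (2025), for $N=2$, and Dussolle and Liò (2025), for all $N$, replace it by a sum of determinants. Roy et al. also show that determinants still solve the three-token task Match3, which concerns the *contents* of tokens. What RoPE can do with *positions* has been studied for ordinary attention. Barbero et al. (2025) construct diagonal and previous-token heads and find them in a trained model; see also Urrutia et al. (2026) and O'Desky (2026). We know of no corresponding result for $N\ge2$.

Higher order brings new positional patterns. A query at position $i$ may need all pairs $(i-s,\,i-2s)$, for example to compare tokens over all candidate periods $s$. This pattern depends only on relative positions, so one expects a relative encoding to express it easily. We determine, for every order and every homogeneous linear pattern, whether this is so.

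**Contributions.**

- **Structure:** determinant RoPE couples positions only along matchings. With the standard frequencies and $N\le 9$, so does every other shift-invariant multilinear logit. §3.1
- **A sharp dichotomy:** separating a pattern takes logits of size $\Theta(1)$ or $\Theta(n^2)$, and a linear-algebra test decides which. §3.2
- **Robustness:** a nearly quadratic lower bound holds even when the attention weights may be wrong on a small constant fraction of the pattern. §3.3
- **Several heads:** boundedly many heads with bounded logits never suffice for a hard pattern. For evenly spaced triples we find the number of heads up to a constant factor. §3.4
- **Zero-sum RoPE:** giving each key its own frequency makes every pattern easy. §2.3

## 2 Methods

### 2.1 Preliminary

A simplex is a tuple of positions $m=(m_0,\dots,m_N)\in[n]^{N+1}$, with query $m_0$. The mask $\Omega$ is either full, or causal ($m_j\le m_0$ for all $j$). Given logits $\mathcal L$, the attention $\mathcal A_i$ of query $i$ is the softmax of $\mathcal L$ over $\{m\in\Omega: m_0=i\}$.

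*Determinant RoPE* splits each key into $D$ chunks in $\mathbb R^{N+1}$ and rotates chunk $a$ by powers of some $R_a\in SO(N+1)$:
$$\mathcal L(m)=\sum_{a=1}^D\det\big[R_a^{m_0}k_{0,a},\ \dots,\ R_a^{m_N}k_{N,a}\big]. \tag{2.1}$$
Here $k_{j,a}$ is chunk $a$ of the $j$-th key of the token at position $m_j$. Any temperature is absorbed in the keys. The rotations and $D$ are arbitrary and may depend on $n$.

The logits are *positional* if the keys do not depend on the token. They are then defined on all of $\mathbb Z^{N+1}$. As in Barbero et al. (2025), repeated tokens explain why this is the case to study. If RoPE is the only positional encoding, a constant input sequence stays constant through all layers. So a head that follows a pattern on every input, at any depth, must do so with positional logits. We consider positional logits from now on.

We measure their size by the *spread* and the *weight*:
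$$\operatorname{osc}(\mathcal L)=\max_{m,m'\in\Omega,\ m_0=m'_0}\big(\mathcal L(m)-\mathcal L(m')\big),\qquad \operatorname{wt}=\sum_{a}\prod_{j}\|k_{j,a}\|_2 .$$
Hadamard's inequality gives $\operatorname{osc}\le2\operatorname{wt}$. Our lower bounds are on the spread, so they apply to both.

### 2.2 Positional patterns

A *pattern* is a proper subspace $V\subset\mathbb R^{N+1}$ that is defined by integer equations and contains $\mathbf 1=(1,\dots,1)$. The last condition says that the pattern is relative. For the causal mask, we also require that $V$ contain a vector with $m_j<m_0$ for all $j\ge1$.

Write $q=\dim V$, $P=V\cap\Omega$ and $P_i=\{m\in P:m_0=i\}$. Then $1\le|P_i|\le n^{q-1}$.

**Definition 2.1.** The logits $\mathcal L$ *select* $m\in P$ if $\mathcal L(m)\ge\mathcal L(m')+1$ for all $m'\in\Omega\setminus V$ with $m'_0=m_0$. They *separate* $V$ if they select every $m\in P$. Their *error* is
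$$\operatorname{err}(\mathcal L)=\frac1n\sum_{i=1}^n d_{TV}\big(\mathcal A_i,\ \mathrm{Unif}(P_i)\big).$$

Throughout, $N$ and $V$ are fixed and $n$ is large. Constants may depend on $N$ and $V$.

### 2.3 Zero-sum RoPE

A relative encoding only needs invariance under a common shift of the positions. This is weaker than invariance under all rotations. We can keep the product form of N-simplicial attention, take complex keys $k_{j,a}\in\mathbb C$, and give each key its own frequency:
$$\mathcal L(m)=\operatorname{Re}\sum_{a=1}^D\prod_{j=0}^N e^{\mathrm i\,\omega_{a,j}m_j}\,k_{j,a},\qquad \sum_{j=0}^N\omega_{a,j}=0 .$$
The total phase is unchanged by $m\mapsto m+\mathbf 1$, whatever the keys. For $N=1$ this is ordinary RoPE, up to conjugating one key.

With the weight defined as above, one channel of weight 1 gives $\cos(\omega\cdot m)$ for any $\omega\perp\mathbf 1$. The Match3 construction of Sanford et al. (2023) applies the same angle-addition idea to contents.

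## 3 Theoretical analysis

### 3.1 Determinant RoPE couples positions in pairs

A *matching* $M$ is a set of $\lfloor (N+1)/2\rfloor$ disjoint pairs in $\{0,\dots,N\}$. A *matching sum* is a function $\sum_M F_M$ on $\mathbb Z^{N+1}$, where $F_M$ is an arbitrary function of the differences $m_j-m_{j'}$ with $\{j,j'\}\in M$.

**Definition 3.1 (Paired).** A vector is *paired* if its nonzero entries can be grouped into pairs $(\gamma,-\gamma)$. A pattern $V$ is *paired* if $V^\perp$ is spanned by paired vectors.

Paired vectors are the coefficient vectors of the symmetric equations of Ruzsa (1993).

> **Theorem 3.2.** (i) The positional logits (2.1) are matching sums.
>
> (ii) If $\omega\in\mathbb R^{N+1}$ is paired and $\varphi\in\mathbb R$, then $\cos(\omega\cdot m+\varphi)$ has the form (2.1), with $D\le 2^N$ and weight at most $2^N$.

**Would another multilinear form do better?** At moderate orders, the standard rotations rule this out.

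> **Proposition 3.3.** Let $R$ rotate the $d/2$ coordinate planes of $\mathbb R^d$ by the angles $\theta_a=10000^{-2a/d}$, $0\le a<d/2$. Let $\mathcal T$ be any $(N+1)$-linear form, with $N\le9$. If $\mathcal L(m)=\mathcal T(R^{m_0}k_0,\dots,R^{m_N}k_N)$ satisfies $\mathcal L(m+\mathbf 1)=\mathcal L(m)$ on $\mathbb Z^{N+1}$, then $\mathcal L$ is a matching sum.

Both statements are proved in Appendix A. All the lower bounds below hold for arbitrary matching sums.

### 3.2 The cost of separating a pattern

> **Theorem 3.4.** (i) Zero-sum RoPE separates every pattern with weight $O(1)$ and $D=O(\log n)$. Determinant RoPE does the same for every paired pattern.
>
> (ii) If $V$ is not paired, every matching sum that separates $V$ has
> $$\operatorname{osc}(\mathcal L)\ge c\,n^2,$$
> where $c>0$. Determinant RoPE separates $V$ with weight $O(n^2)$ and $D=O(\log n)$.

The proof is in Appendix B.

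**Examples.**

- For $N=1$ the only pattern is the diagonal, which is paired. Ordinary attention therefore does not show the phenomenon.
- For $N=2$ the paired patterns only say that some positions coincide. Evenly spaced triples, $m_0-2m_1+m_2=0$, cost $\Theta(n^2)$.
- Evenly spaced $(N+1)$-tuples cost $\Theta(1)$ for every $N\ge3$. Indeed, the sum and difference of $(1,-2,1,0)$ and $(0,1,-2,1)$ are $(1,-1,-1,1)$ and $(1,-3,3,-1)$, and both are paired.
- For every $N\ge2$, the pattern "$m_1$ is the mean of the other positions" costs $\Theta(n^2)$.

Triples show where $n^2$ comes from. With $x=m_0-m_1$ and $y=m_1-m_2$, a matching sum reads $\mathcal L(x,y)=f_1(x)+f_2(y)+f_3(x+y)$. For $p=f_1+f_2$ and $x+y=2z$,
$$p(x)+p(y)-2p(z)=\mathcal L(x,y)+\mathcal L(y,x)-2\mathcal L(z,z). \tag{3.1}$$
Separation makes every second difference of $p$ at most $-2$. The left side is then of order $n^2$ when $|x-y|$ is of order $n$.

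### 3.3 Approximate attention

**Can a head avoid this cost by giving up a small part of the pattern?** The argument above adds up second differences along a line, and a single exceptional point can cancel the whole sum. The conclusion nevertheless survives.

> **Theorem 3.5.** (i) Fix $0<\varepsilon\le1/2$. The least spread that achieves error at most $\varepsilon$ is $\Theta(\log n)$ for zero-sum RoPE. The same holds for determinant RoPE if $V$ is paired.
>
> (ii) Suppose $V$ is not paired. For every $\eta>0$ there is $\varepsilon>0$ such that, for all large $n$, every matching sum with $\operatorname{err}(\mathcal L)\le\varepsilon$ has
> $$\operatorname{osc}(\mathcal L)\ge n^{2-\eta}.$$
> For every $\varepsilon>0$, determinant RoPE achieves error at most $\varepsilon$ with weight $O_\varepsilon(n^2)$.

The proof is in Appendix C. It moves up through the scales, gaining a factor of about $K^2$ each time the scale grows by a factor of about $K$. Exceptional points are avoided by random self-correction, in the spirit of Blum et al. (1993), and by a maximal inequality.

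### 3.4 Sharing a pattern between heads

Say that $H$ heads *cover* $V$ if every $m\in P$ is selected by at least one of them. Let $\chi(n)$ be the least number of colours in a colouring of $[n]$ with no monochromatic non-constant three-term progression.

> **Theorem 3.6.** (i) If $V$ is not paired and $H,B$ are fixed, then for large $n$ no $H$ matching sums of spread at most $B$ cover $V$.
>
> (ii) For every pattern there is $C$ such that, for every integer $g\ge1$, at most $C^g$ determinant heads of spread at most $Cg\,n^{2/g}$ cover it.
>
> (iii) Let $n\ge6$ and $B\ge3$. The least number $H$ of determinant heads of spread at most $B$ that cover the evenly spaced triples satisfies
> $$\frac{\chi(n)}{12B+6}\le H\le\chi(n).$$

The proof is in Appendix D. The constructions in (ii) and (iii) bound the spread only, and use $O(n)$ chunks.

It is known that $\chi(n)\le\exp(O(\sqrt{\log n}))$ (Behrend, 1946; Chandra et al., 1983). The density bound of Kelley and Meka (2023) gives $\chi(n)\ge\exp(c(\log n)^{1/12})$, and Raghavan (2026) raises the exponent to $1/6-o(1)$. So with bounded logits, triples need more determinant heads than any power of $\log n$, while one zero-sum head suffices. The use of colourings here, and of digits in (ii), follows the work on the Exactly-$N$ problem (Chandra et al., 1983; Linial and Shraibman, 2021).

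## 4 Conclusion

Determinant RoPE is a relative encoding, but the only linear relations it separates with bounded logits are the paired ones. All others cost a single head logits of order $n^2$, and extra width does not help. Zero-sum frequencies remove this cost.

Two quantitative questions remain open: whether $\eta$ can be removed from Theorem 3.5, and what the optimal spread is for a fixed number $H\ge2$ of heads. We have not tested zero-sum RoPE in training.

## References

- Barbero, Vitvitskyi, Perivolaropoulos, Pascanu, Veličković (2025). Round and round we go! What makes rotary positional encodings useful? arXiv:2410.06205.
- Behrend (1946). On sets of integers which contain no three terms in arithmetical progression. *PNAS* 32.
- Blum, Luby, Rubinfeld (1993). Self-testing/correcting with applications to numerical problems. *JCSS* 47.
- Chandra, Furst, Lipton (1983). Multi-party protocols. *STOC*.
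- Clift, Doryn, Murfet, Wallbridge (2019). Logic and the 2-simplicial Transformer. arXiv:1909.00668.
- Dussolle, Liò (2025). How smoothing is N-simplicial attention? arXiv:2512.15600.
- Graham, Rothschild, Spencer (1990). *Ramsey Theory*, 2nd ed. Wiley.
- Kazemnejad, Padhi, Natesan Ramamurthy, Das, Reddy (2023). The impact of positional encoding on length generalization in Transformers. arXiv:2305.19466.
- Kelley, Meka (2023). Strong bounds for 3-progressions. *FOCS*.
- Linial, Shraibman (2021). An improved protocol for the Exactly-N problem. *CCC*.
- O'Desky (2026). On attention heads and bilinear forms. arXiv:2609.22990.
- Raghavan (2026). Improved bounds for 3-progressions. arXiv:2603.27045.
- Roy, Chou, Duvvuri, Chen, Yu, Wang, Zaheer, Anil (2025). Fast and simplex: 2-simplicial attention in Triton. arXiv:2507.02754.
- Ruzsa (1993). Solving a linear equation in a set of integers I. *Acta Arithmetica* 65.
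- Sanford, Hsu, Telgarsky (2023). Representational strengths and limitations of Transformers. arXiv:2306.02896.
- Stein (1993). *Harmonic Analysis*. Princeton University Press.
- Su, Lu, Pan, Murtadha, Wen, Liu (2021). RoFormer: enhanced Transformer with rotary position embedding. arXiv:2104.09864.
- Urrutia, Alegría, Sanchez Macias, Salas, Calderon, Rojas (2026). Positional versus symbolic attention heads: learning dynamics, RoPE geometry, and length generalization. arXiv:2605.31558.

## A Proof of Theorem 3.2 and Proposition 3.3: matching sums

**Proof of Theorem 3.2.** Let $p=\lfloor(N+1)/2\rfloor$.

(i) It suffices to treat one chunk. In a suitable orthonormal basis, $R_a$ consists of $p$ plane rotations, plus a fixed axis if $N$ is even. Expand the determinant by Laplace's rule along these blocks of rows.

Each term assigns a pair of columns $\{j,j'\}$ to each plane, and these pairs form a matching. The $2\times2$ minor for $\{j,j'\}$ is unchanged when both columns are rotated together, so it depends only on $m_j-m_{j'}$. The entry on the fixed axis is constant.

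(ii) Write $\omega\cdot m=\sum_{i=1}^p\theta_i(m_{j_i'}-m_{j_i})$ along a matching, and rotate plane $i$ by $\theta_i$. Take the keys $j_i$ and $j_i'$ to be unit vectors in plane $i$, at angle $\varphi_i$ to each other. Take the unmatched key, if there is one, to be a unit vector on the fixed axis. The determinant is
$$\pm\prod_{i=1}^p\sin\big(\theta_i(m_{j_i'}-m_{j_i})+\varphi_i\big).$$
By the addition formulas, $\cos(\omega\cdot m+\varphi)$ is a sum of $2^{p-1}$ such products. ∎

**Proof of Proposition 3.3.** Diagonalising $R$ writes $\mathcal L$ as a linear combination of distinct characters $e^{\mathrm i\omega\cdot m}$, with every $\omega_j\in\{\pm\theta_a\}$. Characters are linearly independent, so shift invariance gives $\sum_j\omega_j\in2\pi\mathbb Z$ for each $\omega$ that occurs. This sum is algebraic, hence zero.

Write $10000^{-2/d}=10^{-\alpha/\beta}$ with $\alpha,\beta$ coprime positive integers. The relation $\sum_j\omega_j=0$ says that this number is a root of an integer polynomial whose coefficients have absolute sum at most $N+1\le10$.

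The number generates the same field as $10^{1/\beta}$, so it has degree $\beta$ by Eisenstein's criterion. Its primitive minimal polynomial is therefore $10^\alpha X^\beta-1$. By Gauss's lemma, a nonzero integer polynomial with this root has leading coefficient divisible by 10. It also has a second nonzero coefficient, so its absolute sum is at least 11.

Our polynomial is thus zero. Each $\theta_a$ then occurs in $\omega$ equally often with both signs. So $\omega$ is paired, and $e^{\mathrm i\omega\cdot m}$ depends only on the differences along a matching. ∎

## B Proof of Theorem 3.4: the dichotomy

Fix an integer basis $c^1,\dots,c^\mu$ of $V^\perp$. For a matching $M$, let
$$\Delta_M=\{x\in\mathbb R^{N+1}:x_j=x_{j'}\text{ for all }\{j,j'\}\in M\}.$$
The paired vectors form the set $\bigcup_M\Delta_M^\perp$. So $V$ is paired exactly when $V^\perp=\sum_M(V^\perp\cap\Delta_M^\perp)$, or equivalently when
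$$V=\bigcap_M(V+\Delta_M). \tag{B.1}$$
All these spaces are rational. If $V$ is paired, we can therefore take the $c^i$ paired.

**Part (i).** Choose an integer $T=O(n)$ with $|c^i\cdot m|\le T$ on $\Omega$ for all $i$. Take $D=\lceil8\ln(2T)\rceil$ independent uniform angles $\theta_a$. For an integer $t\ne0$, Hoeffding's inequality gives
$$\Pr\Big[\frac1D\sum_a\cos(\theta_at)>\frac12\Big]\le e^{-D/8}\le\frac1{2T}.$$
So for some choice of angles, this average is at most $1/2$ for all $0<|t|\le T$. Then
$$\mathcal L(m)=\frac2D\sum_{i=1}^{\mu}\sum_{a=1}^D\cos(\theta_a\,c^i\cdot m) \tag{B.2}$$
equals $2\mu$ on $V$ and is at most $2\mu-1$ on $\Omega\setminus V$. Zero-sum RoPE realises it because $c^i\perp\mathbf 1$. If the $c^i$ are paired, Theorem 3.2(ii) realises it with determinants.

**Part (ii), upper bound.** If $c\perp\mathbf 1$, then
$$-(c\cdot m)^2=\sum_{j<j'}c_jc_{j'}(m_j-m_{j'})^2. \tag{B.3}$$
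So $G(m)=-\sum_i(c^i\cdot m)^2$ is a fixed combination of squared differences. It vanishes on $V$ and is at most $-1$ at the other integer points.

For $|t|\le n$, the power series of $\arcsin^2$ gives
$$t^2=n^2\sum_{l\ge1}\alpha_l\sin^{2l}\frac t{2n},\qquad\alpha_l\ge0,\quad\sum_l\alpha_l=\pi^2 .$$
Truncating at $l\le J$ causes an error of at most $\pi^2n^24^{-J}$. Each $\sin^{2l}(t/2n)$ is a combination of the $\cos(l't/n)$, $0\le l'\le l$, whose coefficients have absolute sum at most 1.

Take $J=O(\log n)$ and apply Theorem 3.2(ii). This gives determinant logits $\tilde G$ with $O(\log n)$ chunks, weight $O(n^2)$, and $|\tilde G-G|\le1/n$ on $\Omega$. Then $3\tilde G$ separates $V$.

**Part (ii), lower bound.** Since (B.1) fails, there is a rational vector $v\notin V$ that lies in every $V+\Delta_M$. Subtract a multiple of $\mathbf 1$ to get $v_0=0$. Let $\Lambda=V\cap\mathbb Z^{N+1}$. After scaling, $v$ is integral and $v-u_M\in\Delta_M$ for some $u_M\in\Lambda$. Hence
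$$F_M(m+sv)=F_M(m+su_M)\qquad\text{for all } s\in\mathbb Z.$$

The space $V$ meets the open cube $(0,1)^{N+1}$. In the causal case it does so at a point whose coordinate of index $0$ is strictly the largest. Choose $m^*\in\Lambda$ within $O(1)$ of $n$ times such a point. Fix a basis of $\Lambda$, and identify $m\in\Lambda$ with the coordinates $x\in\mathbb Z^q$ of $m-m^*$.

There is then $\nu=\lfloor c'n\rfloor$, with $c'>0$, such that $m+sv\in\Omega$ for all $|s|\le\nu$ and all $x$ in $Q=[-\nu,\nu]^q\cap\mathbb Z^q$. Define
$$h(x,s)=\mathcal L(m)-\mathcal L(m+sv).$$
By the choice of $v$,
$$h(x,s)=\sum_{j=1}^rf_j(x+su_j),\qquad h(x,0)=0. \tag{B.4}$$
Here $u_1=0$ accounts for $\mathcal L(m)$, and $u_2,\dots,u_r\in\mathbb Z^q$ are the coordinates of the $u_M$. These vectors depend only on $V$.

Put $B=\operatorname{osc}(\mathcal L)$. Since $v_0=0$, we have $|h|\le B$ on $Q\times[-\nu,\nu]$. Call $x\in Q$ *regular* if $h(x,s)\ge1$ for all $0<|s|\le\nu$. Selected points are regular, because $m+sv\notin V$ for $s\neq0$.

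If $\mathcal L$ separates $V$, every point of $Q$ is regular. Apply Lemma B.1 below with $x=0$, $t=1$ and $K=\lfloor\nu/C_0\rfloor$. It gives $2\le C_0B/K^2$, so $B\ge cn^2$. ∎

**Lemma B.1.** *There is an integer $C_0$, depending only on $u_1,\dots,u_r$, with the following property. For every integer $K\ge1$ there are a probability measure $\phi$ on $\mathbb Z^q$ and a signed measure $\psi$ on $\mathbb Z^q\times\mathbb Z$ such that:*

- *both are supported on points of sup-norm at most $C_0K$, and $\|\psi\|_1\le C_0/K^2$;*
- *for every $h$ satisfying (B.4), and all $x\in\mathbb Z^q$ and $t\in\mathbb Z$,*
$$\sum_z\phi(z)\big[h(x+tz,t)+h(x+tz,-t)\big]=\sum_{z,\sigma}\psi(z,\sigma)\,h(x+tz,t\sigma). \tag{B.5}$$

**Proof.** The function $(z,\sigma)\mapsto h(x+tz,t\sigma)$ also satisfies (B.4), so we may take $x=0$ and $t=1$. We identify finitely supported measures with linear combinations of shift operators.

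Let $T$, $U_j$, $X_j$ be the shifts by $(0,1)$, $(u_j,0)$, $(-u_j,1)$, so that $T=U_jX_j$. For a shift $S$, put $\bar S=K^{-1}\sum_{i=0}^{K-1}S^i$. Then $\|(1-S)\bar S\|_1\le2/K$.

The shift $X_j$ fixes the $j$-th summand of (B.4), so $\prod_j(1-\bar X_j^2)\,h=0$. Telescoping this product gives
$$h=\sum_j\bar X_j^2\,b_j\,h,\qquad b_j=\prod_{i<j}(1-\bar X_i^2),\qquad\|b_j\|_1\le2^{j-1}.$$
Set
$$\phi=\prod_j\bar U_j^2,\qquad \psi=T^{-1}(1-T)^2\,\phi\sum_j\bar X_j^2b_j.$$
Then $\psi h=(T+T^{-1}-2)\phi h$. Evaluating at the origin and using $h(\cdot,0)=0$ gives (B.5).

Finally, $1-T=(1-X_j)+X_j(1-U_j)$, so $\|(1-T)\bar X_j\bar U_j\|_1\le4/K$. The $j$-th term of $\psi$ contains the square of this operator. Hence $\|\psi\|_1\le16\cdot2^r/K^2$. Both supports have radius $O(K)$ by construction. ∎

## C Proof of Theorem 3.5: approximate attention

**Part (i).** Multiply (B.2) by $\ln(n^N/\varepsilon)$. Then $\mathcal A_i$ is constant on $P_i$ and has mass at most $\varepsilon$ outside it.

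Conversely, each query $i\ge n/4$ has at least $(n/4)^N$ simplexes, while $|P_i|\le n^{N-1}$. Logits of spread $B$ thus give $\mathcal A_i(P_i)\le4^Ne^B/n$ for these queries. An error of at most $1/2$ forces $B\ge\ln n-O(1)$.

**Part (ii), upper bound.** For $\varepsilon n/4\le i\le(1-\varepsilon/4)n$ we have $|P_i|\ge c_\varepsilon n^{q-1}$. For a fixed query, each fibre of $m\mapsto(c^1\cdot m,\dots,c^\mu\cdot m)$ contains at most $n^{q-1}$ simplexes. So for these queries, the softmax of $\beta G$ is constant on $P_i$, and its mass outside $P_i$ is at most
$$c_\varepsilon^{-1}\sum_{z\in\mathbb Z^\mu\setminus\{0\}}e^{-\beta\|z\|_2^2}.$$
This is below $\varepsilon/4$ for a large constant $\beta$. The remaining queries contribute at most $\varepsilon/2+o(1)$ to the error. Replacing $G$ by $\tilde G$ changes the error by $o(1)$.

**Part (ii), lower bound.** We may assume $\eta<2$. We keep the notation $h,Q,\nu,B,C_0$ of Appendix B.

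*Step 1: few points are irregular.* Let $E\subset Q$ be the set of points that are not regular. Each corresponding simplex $m$, with query $i$, has a partner $m'=m+sv\in\Omega\setminus V$ such that $\mathcal A_i(m')\ge\mathcal A_i(m)/e$. Therefore
$$\Big|\mathcal A_i(m)-\frac1{|P_i|}\Big|+\mathcal A_i(m')\ge\frac1{e|P_i|}\ge\frac1{e\,n^{q-1}} .$$
The pairs $\{m,m'\}$ are disjoint because $v\notin V$. Summing over them gives
$$|E|\le2e\,n^q\operatorname{err}(\mathcal L). \tag{C.1}$$

*Step 2: scales and good sets.* Put $\rho=(r+1)C_0K$, and fix $K$ so large that
$$2^{r+1}C_0K^{-2}\le\rho^{-(2-\eta/2)}. \tag{C.2}$$
Define
$$Z=\{z\in\mathbb Z^q:\|z\|_\infty\le C_0K(2+\max_j\|u_j\|_\infty)\},\qquad Z'=\{z-u_j:z\in Z,\ j\le r\},$$
$$\Gamma=2r\max_{z\in Z'}\|z\|_\infty,\qquad \tau=\frac1{2\cdot4^r|Z|}.$$
Note that $0\in Z'$. Lemma C.1 below, applied with these parameters, gives sets $E_0\supset E_1\supset\dots\supset E$.

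Let $J$ be the largest integer with $\Gamma\rho^J\le\nu/2$. For $0\le l\le J$, put
$$S_l=\{x\in\mathbb Z^q:\|x\|_\infty\le\nu/2+\Gamma\rho^l\}\setminus E_l .$$
Every point of $S_l$ is regular. Call $(x,s)$ *$l$-good* if $|s|\le\rho^l$ and $x+su_j\in S_l$ for all $j$. Since $u_1=0$, we have $h\ge0$ at such points. Set
$$A_l=\max_{|s|\le\rho^l}\ \sum_{x:\ (x,s)\ l\text{-good}}h(x,s).$$

Fix $l<J$ for the next two steps. Call $(x,t)$ *excellent* if $|t|\le(r+1)\rho^l$ and $x+tZ\subset S_{l+1}$. Again $h\ge0$ at excellent points.

*Step 3: the sum over excellent points is small.* We claim that for each $t$,
$$\sum_{x:\ (x,t)\text{ excellent}}h(x,t)\le C_0K^{-2}A_{l+1}. \tag{C.3}$$
Let $Y$ be the set of points $x-tz'$ with $(x,t)$ excellent and $z'\in\operatorname{supp}\phi$. Take $y=x-tz'\in Y$ and $\|(z,\sigma)\|_\infty\le C_0K$. Then $|t\sigma|\le\rho^{l+1}$, and
$$y+tz+t\sigma u_j=x+t(z-z'+\sigma u_j)\in x+tZ.$$
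So $(y+tz,t\sigma)$ is $(l+1)$-good.

Now sum (B.5) over the base points $y\in Y$. On the left, all terms are nonnegative, and each excellent $(x,t)$ has total coefficient at least 1. On the right, for each $(z,\sigma)$, the sum of $h(y+tz,t\sigma)$ over $y$ lies in $[0,A_{l+1}]$. This proves (C.3).

*Step 4: excellent points control good points.* Let $w=(x,s)$ be $l$-good. Take independent uniform integers $t_1,\dots,t_r\in[-\rho^l,\rho^l]$. For $I\subset[r]$, put
$$w_I=(x_I,s_I)=w+\sum_{j\in I}t_j\,(-u_j,1).$$
The $j$-th summand of (B.4) is constant in the direction $(-u_j,1)$. Hence
$$\sum_{I\subset[r]}(-1)^{|I|}h(w_I)=0. \tag{C.4}$$

Let $I\neq\emptyset$ and pick $i\in I$. We have $|s_I|\le(r+1)\rho^l$, and for $z\in Z$,
$$x_I+s_Iz=(x+su_i)+(s+t_i)(z-u_i)+\sum_{j\in I\setminus\{i\}}t_j(z-u_j).$$
The first term lies in $S_l$. The other terms together have sup-norm at most $\Gamma\rho^l$, so the sum stays in the cube that defines $S_{l+1}$.

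The vector obtained from $(t_1,\dots,t_r)$ by replacing $t_i$ with $s+t_i$ is uniform on a sub-box of $[-2\rho^l,2\rho^l]^r$, of relative size at least $2^{-r}$. Apply Lemma C.1, using the direction $0$ for each $j\notin I$. It gives
$$\Pr[x_I+s_Iz\notin S_{l+1}]\le2^r\tau.$$

By a union bound over $I$ and $z$, with probability at least $1/2$ all the $w_I$ with $I\ne\emptyset$ are excellent. On this event, (C.4) gives $h(w)\le\sum_{I\neq\emptyset}h(w_I)$. Therefore
$$h(w)\le2\,\mathbb E\sum_{I\ne\emptyset}h(w_I)\,\mathbf 1\{w_I\text{ excellent}\}.$$
Sum this over the $x$ for which $(x,s)$ is $l$-good. For fixed $I$ and $t_1,\dots,t_r$, the map $x\mapsto x_I$ is injective and $s_I$ does not depend on $x$. So (C.3) and (C.2) give
$$A_l\le2^{r+1}C_0K^{-2}A_{l+1}\le\rho^{-(2-\eta/2)}A_{l+1}. \tag{C.5}$$

*Step 5: conclusion.* For large $n$, at least $(\nu/2)^q-r|E_0|$ points $(x,1)$ are $0$-good, and $h\ge1$ at each of them. Also $|E_0|\le C|E|$, where $C$ depends only on $V$ and $\eta$. By (C.1), a small enough $\varepsilon=\varepsilon(V,\eta)$ therefore ensures $A_0\ge\frac12(\nu/2)^q$.

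On the other hand, $A_J\le(2\nu+1)^qB$ and $\rho^J\ge\nu/(2\Gamma\rho)$. Iterating (C.5) gives $B\ge c_\eta\,n^{2-\eta/2}$. This exceeds $n^{2-\eta}$ for large $n$. ∎

**Lemma C.1.** *Let $Z'\subset\mathbb Z^q$ be finite and contain a nonzero vector. Let $r\ge1$ and $\rho\ge2$ be integers, and let $\tau>0$. There is $C$ such that every finite $E\subset\mathbb Z^q$ admits sets $E_0\supset E_1\supset\dots\supset E$ with $|E_0|\le C|E|$ and the following property. If $y\notin E_l$ and $z_1,\dots,z_r\in Z'$, then*
$$\Pr\Big[y+\sum_jt_jz_j\in E_{l+1}\Big]\le\tau,$$
*where the $t_j$ are independent uniform integers in $[-2\rho^l,2\rho^l]$.*

**Proof.** Let $\mathcal W$ be the finite family of spans of subsets of $Z'$. It contains $\{0\}$ and is closed under sums. For $W\in\mathcal W$, let
$$W(a)=\{x\in W\cap\mathbb Z^q:\|x\|_\infty\le a\},$$
so that $|W(a)|\asymp a^{\dim W}$ for $a\ge1$. Put $a_l=\Gamma\rho^l$ with $\Gamma=2r\max_{z\in Z'}\|z\|_\infty$. Let $\delta>0$, to be chosen at the end. The constants $C_1,C_2$ below do not depend on $\delta$.

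*Construction.* We define sets $E_l^W$ by induction on $\dim W$. Put $E_l^{\{0\}}=E$. For $W\ne\{0\}$, put
$$F^W=\bigcup_{W'\in\mathcal W,\ W'\subsetneq W}E_0^{W'},\qquad D_i^W=\big\{x:|F^W\cap(x+W(2a_i))|>\delta\,|W(2a_i)|\big\},$$
$$E_l^W=\bigcup_{i\ge l}\big(D_i^W+W(a_i-a_l)\big).$$
Let $E_l=\bigcup_WE_l^W$. Then $D_l^W\subset E_l$. Since $a_{l+1}\ge2a_l$, we also have, for every $W\in\mathcal W$,
$$E_{l+1}^W+W(a_l)\subset E_l^W. \tag{C.6}$$
In particular, these sets decrease with $l$.

*Size.* If $W\neq\{0\}$ and $x\in E_0^W$, then $F^W$ has density at least $\delta/C_1$ in some ball $x+W(3a_i)$. We use the weak-type Hardy–Littlewood inequality (Stein, 1993, Ch. I) on each coset of $W\cap\mathbb Z^q$. It states that at most $O(|F|/\lambda)$ points are centres of a ball in which a finite set $F$ has density at least $\lambda$. So $|E_0^W|=O(|F^W|/\delta)$, and induction on $\dim W$ gives $|E_0|=O_\delta(|E|)$.

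*Probability.* Let $y\notin E_l$, $\xi=\sum_jt_jz_j$ and $W_1=\operatorname{span}(z_1,\dots,z_r)$. Then $\xi\in W_1(a_l)$. For each $W_2\in\mathcal W$ we bound the probability that $y+\xi\in E_{l+1}^{W_2}$.

If $W_1\subset W_2$, this event and (C.6) would give $y\in E_l^{W_2}$. So its probability is zero.

Otherwise $W=W_1+W_2$ strictly contains $W_2$. Let $\zeta$ be uniform on $W_2(a_l)$ and independent of $\xi$. By (C.6), the event implies $y+\xi+\zeta\in F^W$. Moreover $\xi+\zeta\in W(2a_l)$.

Choose among the $z_j$ a basis of $W$ modulo $W_2$, and condition on the other $t_j$. The value of $\xi+\zeta$ then determines the chosen $t_j$ and $\zeta$. So each value has probability at most
$$\frac{\rho^{-l(\dim W-\dim W_2)}}{|W_2(a_l)|}\le\frac{C_2}{|W(2a_l)|}.$$
Since $y\notin D_l^W$, the event has probability at most $C_2\delta$. Summing over $W_2$ and taking $\delta=\tau/(C_2|\mathcal W|)$ completes the proof. ∎

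## D Proof of Theorem 3.6: several heads

Any real function of one difference $m_j-m_{j'}\in(-n,n)$ agrees with a trigonometric polynomial of period $2n$. By Theorem 3.2(ii), it is a determinant logit with $O(n)$ chunks.

**Part (i).** We use Gallai's theorem (Graham et al., 1990). For a finite $F\subset\mathbb Z^q$, a fixed $H$ and large $\nu$, every $H$-colouring of $Q$ contains a monochromatic set $x+tF$ with $t$ a positive integer.

Choose $K$ with $K^2>C_0B$, and take $F=[-C_0K,C_0K]^q\cap\mathbb Z^q$. Colour each point of $Q$ by a head that selects it. A monochromatic copy inside $Q$ has $tC_0K\le\nu$. For the corresponding head, (B.5) gives $2\le C_0B/K^2<1$, a contradiction.

**Part (ii).** Let $b=\lceil(2n)^{1/g}\rceil$ and $y_j=n+m_j-m_0$. Let $y^{(0)},\dots,y^{(g-1)}$ be the vectors of base-$b$ digits of $y$. The *record* of $m\in P$ consists of:

1. for each $j$ and $l$, whether $y_j^{(l)}<b/2$;
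2. the integers $\kappa_{i,l}=c^i\cdot y^{(l)}$.

We have $\sum_l\kappa_{i,l}b^l=0$ and $|\kappa_{i,l}|\le\|c^i\|_1b$. So the earlier values fix $\kappa_{i,l}$ modulo $b$, which leaves $O(1)$ choices. There are thus at most $C^g$ records.

We build one head per record. On the simplexes that agree with item 1 of the record, its logits are
$$-\sum_{i,l}\big(c^i\cdot y^{(l)}-\kappa_{i,l}\big)^2 .$$
On these simplexes, each $y_j^{(l)}-y_{j'}^{(l)}$ lies in a known set of at most $b$ consecutive integers. All these digit differences are therefore determined by $m_j-m_{j'}$, starting from the lowest digit.

By (B.3) and $c^i\perp\mathbf 1$, the displayed expression is then a sum of functions of single differences, each of size $O(gb^2)$. Extend these functions by zero. Then subtract a large constant multiple of $gb^2$ for each $j$ at which $y_j$ disagrees with item 1.

The resulting logits vanish on the points of $P$ with this record, and are at most $-1$ on $\Omega\setminus V$. Their spread is $O(gb^2)=O(gn^{2/g})$.

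**Part (iii).** We use the coordinates $x,y$ of (3.1), in which the pattern is $x=y$.

For the upper bound, note that on $P$ the value $x$ ranges over at most $n$ consecutive integers. Split them into $\chi(n)$ progression-free classes. For each class $S$, take
$$\mathcal L_S=\mathbf 1\{x\in S\}+\mathbf 1\{y\in S\}+\mathbf 1\{(x+y)/2\in S\}.$$
This equals 3 if $x=y\in S$, and lies in $[0,2]$ otherwise. So these heads cover the pattern.

For the lower bound, take the query $m_0=n$ and $x,y\in[n']$, where $n'=\lfloor(n-1)/2\rfloor$. Both masks allow these simplexes. For each head, subtract an affine function from $p$ so that $p(1)=p(n')=0$. This does not affect (3.1).

Let $|p|$ attain its maximum on $[n']$ at $z$. Let $x$ be the nearer endpoint and $y=2z-x$. Then (3.1) gives $2|p(z)|\le|p(y)|+2B$, so $|p|\le2B$ on $[n']$.

Colour $z\in[n']$ by a head that selects $(z,z)$, together with $\lfloor p(z)\rfloor$ for that head. This uses at most $H(4B+2)$ colours. For a monochromatic non-constant progression $x,z,y$, the left side of (3.1) would exceed $-2$, while the right side would be at most $-2$. Hence $\chi(n')\le H(4B+2)$. Finally $\chi(n)\le3\chi(n')$, because $n\le3n'$. ∎

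## E Complementary remarks

### E.1 Random inputs

In the first layer, the lower bound of Theorem 3.5 also holds on average over inputs. Let the tokens be i.i.d., and let some letter have probability $\pi_0>0$. Define $E$ using the constant sequence of that letter.

For each pair $m,m'$ of Step 1, all the tokens involved equal that letter with probability at least $\pi_0^{2N+2}$. So (C.1) holds with $\pi_0^{-2N-2}\,\mathbb E[\operatorname{err}]$ in place of $\operatorname{err}$. A small enough constant expected error thus forces weight at least $n^{2-\eta}/2$ on the keys of that letter.

### E.2 Scope

The theorems concern attention patterns. They do not rule out computing the same output by another mechanism. For instance, a causal model with a distinguished first token can reconstruct absolute positions in earlier layers (Kazemnejad et al., 2023) and then treat them as content.

Our constructions choose their frequencies according to $V$ and $n$. The lower bounds give determinant RoPE the same freedom.
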